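# Near-Linear Time ε-Approximate Geometric Bipartite Matching by Cycle Canceling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sharathkumar and Agarwal proved that, for two sets of $n$ points in $\mathbb{R}^d$ with $d$ fixed, and for any $L_p$-norm, an ε-approximate perfect matching can be found with high probability in $O(n\,\mathrm{poly}(\log n,1/\varepsilon))$ time. We give a short, self-contained proof of this theorem in the real-RAM model. The algorithm is a local search. It routes a given matching through a randomly shifted quad-tree, and it cancels any cycle that saves at least a fixed amount for every arc it inserts. This rule bounds both the final cost and the total length of the cycles, whatever order they are canceled in. The cycles are found by running the Floyd–Warshall algorithm in quad-tree cells.

**Keywords:** Matching, approximation algorithms, cycle canceling

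## 1. INTRODUCTION

Let $A,B\subset\mathbb{R}^d$ be sets of $n\ge2$ points each, and write $\|ab\|$ for the distance between $a$ and $b$ in an $L_p$-norm, $1\le p\le\infty$. A *perfect matching* is a set $M\subseteq A\times B$ in which every point occurs exactly once, and its *cost* is $w(M)=\sum_{(a,b)\in M}\|ab\|$. Fix a perfect matching $M^*$ of minimum cost. We call $M$ *ε-approximate* if $w(M)\le(1+\varepsilon)w(M^*)$.

Throughout, $d$ is a constant and, without loss of generality, $0<\varepsilon\le1$. We work on a real RAM in which arithmetic, taking a floor, evaluating a distance, and drawing a uniform random number take constant time.

**Previous work.** Varadarajan and Agarwal [18] found an ε-approximate matching in the plane in $O((n/\varepsilon)^{3/2}\log^5n)$ time, and Indyk [11] estimated $w(M^*)$ within a constant factor in near-linear time. The first near-linear time approximation scheme is due to Sharathkumar and Agarwal [16]. It grows a matching along shortest augmenting paths. Its analysis groups the matching edges into classes, penalizes edges that lie in no class, and shows by a delicate argument that no negative alternating cycle appears as the classes change. Later augmenting-path algorithms are faster [2], are deterministic [1], or handle doubling metrics and unmatched points [14].

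A second line of work, begun by Khesin, Nikolov, and Paramonov [12], treats the more general transportation problem as a flow problem in a sparse graph; see [3, 8, 9], and [7] for arbitrary undirected graphs. These algorithms construct a preconditioner or an approximate dual solver and boost it by continuous optimization, following Sherman [17] or Zuzic [20]. The resulting fractional flow must then be turned into a matching. One could instead apply the near-linear time minimum-cost flow algorithm of a recent preprint by Wice [19], which rests on congestion approximators and stochastic convex optimization.

**Our results.** We give a new proof of the main theorem of [16], in the following explicit form.

**THEOREM 1.** *Fix $d\ge1$ and $c\ge1$. Given $A,B\subset\mathbb{R}^d$ with $|A|=|B|=n$, an $L_p$-norm, and $\varepsilon\in(0,1]$, one can compute in $O\big(n\log n\cdot(\varepsilon^{-1}\log n)^{3d+1}\big)$ time a perfect matching that is ε-approximate with probability at least $1-n^{-c}$.*

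No bound on the spread of the points is assumed. We obtain Theorem 1 by starting from a crude matching and applying the next result $O(\log n)$ times.

**THEOREM 2.** *In the setting of Theorem 1, given a perfect matching $M$, one can compute in $O\big(n(\varepsilon^{-1}\log n)^{3d+1}\big)$ time a perfect matching $M'$ such that $w(M')\le w(M)$ and, with probability at least $1/2$,*
$$w(M')\le w(M^*)+\tfrac{\varepsilon}{4}\,w(M).\tag{1}$$

The proof has three parts, each of which adapts a known idea.

- We route matchings through the portals of a randomly shifted quad-tree, a device of Arora [5]. The portal graph is a variant of those in [4, 12]. As in [11], an estimate of the cost, here $w(M)$, leaves only $O(\log n)$ relevant scales (Section 2).

- We improve the resulting integral flow by canceling cycles, as Klein does [13], and charge a toll $\theta$ for each inserted arc. Such a toll was used for augmenting paths by Gabow and Tarjan [10] and in [16]. Penalized cycles are also canceled, between augmentations, in [1] (Sections 3, 4).

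- We find cycles by keeping a table of shortest walks at each cell. This is a pared-down form of the data structure in [16], and a standard technique for graphs of small treewidth [6] (Section 5).

Our contribution is the way these parts are combined. In a flow, the matching edges that travel together are just copies of one arc, so the edge classes, compact paths, and point clusters of [16] disappear. The flow is feasible from the start, and the absence of improving cycles is simply the stopping rule, so there is no alternating cycle invariant to prove. Unlike the second line of work, we need no dual solution, continuous optimization, or rounding. Finally, one outer loop replaces the spread reduction, the guessing of $w(M^*)$, and the amplification of the success probability. The proofs below rely on none of the cited results.

## 2. APPROXIMATING THE $L_p$-NORM

In this section we build a sparse graph in which both $M$ and $M^*$ can be routed at almost their true cost. Apart from the triangle inequality, all we use about the norm is
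$$\|x\|_\infty\le\|x\|\le\|x\|_1\le d\|x\|_\infty .$$
Let $W=w(M)$. We assume $W>0$, since otherwise $M$ is optimal. Set
$$\delta=\varepsilon/8,\qquad h=\lceil\log_2n\rceil,\qquad L=4d(h+1)W,\qquad k=\lceil48d^2(h+1)/\delta\rceil ,$$
and let $\ell_i=2^{i-h}L$ for $0\le i\le h$. Then $\ell_h=L$, $n\ell_0\le L$, and $12dL/k\le\delta W$.

Pick $z\in[0,L)^d$ uniformly at random, and let $G_i$ be the grid of half-open cubes of side $\ell_i$ that has a vertex at $z$. A *cell* of *level* $i$ is a cube of $G_i$ that contains a point of $A\cup B$. Under inclusion, the cells form a forest $Q$ of quad-trees whose roots have level $h$. There are at most $2n(h+1)$ cells, each with at most $2^d$ children.

Split each cell $C$ into $k^d$ equal sub-cubes. Their centers form the set $P(C)$ of *portals* of $C$. The directed graph $H$ has the portals as vertices, and it joins every portal of a cell to every portal of its parent by an arc in each direction. It has no other arcs. The length of an arc $(u,v)$ is $\|uv\|$. Portals of different cells, and input points, are treated as distinct objects even if their positions coincide. We can build $H$ in $O(hnk^{2d})$ time by sorting the points into root cells and splitting recursively.

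For $q\in A\cup B$, let $q_i$ be the portal at the center of the sub-cube containing $q$ in the level-$i$ cell of $q$. Thus $\|qq_i\|\le d\ell_i/(2k)$. For $(a,b)\in A\times B$, let $j$ be the smallest *positive* level at which $a$ and $b$ share a cell. The *route* of $(a,b)$ is the walk
$$a_0,a_1,\dots,a_j,b_{j-1},\dots,b_0$$
in $H$, which has at most $2h$ arcs. Let $\rho(a,b)$ be its length plus $\|aa_0\|+\|b_0b\|$. If there is no such $j$, set $\rho(a,b)=\infty$. For a matching $N$, let $\rho(N)=\sum_{(a,b)\in N}\rho(a,b)$.

**LEMMA 1.** *With probability at least $1/2$, the bound $\rho(N)\le w(N)+\delta W$ holds for both $N=M$ and $N=M^*$.*

PROOF. Let $\sigma(a,b)$ be the sum of $\ell_i$ over the levels $i$ at which $a$ and $b$ lie in different cells. By a union bound over the coordinates, $G_i$ separates $a$ from $b$ with probability at most $\|a-b\|_1/\ell_i\le d\|ab\|/\ell_i$. Hence
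$$\mathbb{E}\Big[\sum_{(a,b)\in M\cup M^*}\sigma(a,b)\Big]\le d(h+1)\cdot2W=L/2 .$$
By Markov's inequality, the sum is less than $L$ with probability at least $1/2$. Assume that it is. Since $\ell_h=L$, no pair of $M\cup M^*$ is separated at level $h$, so each has a route.

Take such a pair $(a,b)$, with $j$ as above. Moving every $a_i$ to $a$ and every $b_i$ to $b$ turns the polygonal line $a,a_0,\dots,a_j,b_{j-1},\dots,b_0,b$ into the segment $ab$. Moving one vertex changes the length by at most twice the distance moved, so
$$\rho(a,b)-\|ab\|\le\frac dk\Big(\ell_j+2\sum_{i<j}\ell_i\Big)\le\frac{6d}{k}\,\ell_{j-1}\le\frac{6d}{k}\big(\ell_0+\sigma(a,b)\big).$$
The last step holds because either $j=1$ or $G_{j-1}$ separates $a$ from $b$. Summing over $N$ gives $\rho(N)-w(N)\le(6d/k)(n\ell_0+L)\le\delta W$. ∎

## 3. REPRESENTING MATCHINGS AS FLOWS

Call $(a,a_0)$ for $a\in A$ and $(b_0,b)$ for $b\in B$ the *terminal arcs*. They do not belong to $H$. A *flow* is a multiset $F$ of arcs of $H$ that, together with the terminal arcs, enters every portal as often as it leaves it. We write $|F|$ for the size of this multiset, and $w(F)$ for the total length of its arcs and the terminal arcs.

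If $N$ is a perfect matching with $\rho(N)<\infty$, then the arcs of its routes form a flow $F_N$ with
$$w(F_N)=\rho(N)\qquad\text{and}\qquad|F_N|\le2hn.\tag{2}$$
Conversely, every flow yields a matching.

**LEMMA 2.** *Given a flow $F$, a perfect matching of cost at most $w(F)$ can be computed in $O(|F|+hnk^{2d})$ time.*

PROOF. Add the terminal arcs to $F$. From each $a\in A$ in turn, follow unused arcs until reaching a point $b\in B$, and match $a$ to $b$. The walk cannot get stuck at a portal, because in-degree equals out-degree there. Each point of $B$ has a single incoming arc, so the matching is perfect. No copy of an arc is used twice, so the cost bound follows from the triangle inequality. ∎

Fix a *toll* $\theta>0$. With respect to a flow $F$, the *net cost* of an arc $(u,v)$ of $H$ is
$$\phi(u,v)=\begin{cases}-\|uv\|&\text{if }(v,u)\in F,\\ \|uv\|+\theta&\text{otherwise.}\end{cases}$$
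The net cost of a walk, or of a multiset of arcs, is the sum over its arcs. By a *cycle* we mean a simple directed cycle of $H$, possibly with only two arcs. A cycle $\Gamma$ is *admissible* if $\phi(\Gamma)\le0$, and $|\Gamma|$ is its number of arcs.

To *cancel* $\Gamma$, do the following for all its arcs $(u,v)$ simultaneously: delete a copy of $(v,u)$ from $F$ if there is one, and otherwise insert a copy of $(u,v)$. In either case, out-degree minus in-degree rises by one at $u$ and falls by one at $v$. These changes sum to zero at each vertex of $\Gamma$, so $F$ remains a flow.

The next two lemmas show that canceling admissible cycles ends quickly, and that it ends at a good flow.

**LEMMA 3.** *Suppose we start from a flow $F_0$ and cancel cycles $\Gamma_1,\Gamma_2,\dots$, each admissible at the time. Then*
$$\sum_i|\Gamma_i|\le|F_0|+2w(F_0)/\theta .$$

PROOF. If canceling $\Gamma_i$ inserts $t$ arcs, it changes $w(F)$ by $\phi(\Gamma_i)-t\theta\le-t\theta$. As $w(F)\ge0$, there are at most $w(F_0)/\theta$ insertions in all. Hence there are at most $|F_0|+w(F_0)/\theta$ deletions. Each arc of each $\Gamma_i$ causes one insertion or one deletion. ∎

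**LEMMA 4.** *If no cycle is admissible with respect to $F$, then $w(F)\le w(F')+\theta|F'|$ for every flow $F'$.*

PROOF. Let $E$ consist of the arcs of $F'$ and the reversals of the arcs of $F$, with multiplicities. Every portal has equal in-degree and out-degree in $E$, so $E$ decomposes into cycles and $\phi(E)\ge0$. An arc of $F'$ has net cost at most its length plus $\theta$, and a reversed arc of $F$ has net cost equal to minus its length. The terminal arcs contribute equally to $w(F)$ and $w(F')$. Therefore
$$0\le\phi(E)\le w(F')+\theta|F'|-w(F).\qquad∎$$

## 4. ALGORITHM

Set $\theta=\delta W/(2hn)$. The procedure IMPROVE($M$) has three steps.

1. Build $H$ using a fresh random shift. If $\rho(M)>2W$, return $M$.
2. Starting from $F=F_M$, cancel admissible cycles until none is left.
3. Convert $F$ into a matching by Lemma 2. Return this matching or $M$, whichever is cheaper.

Section 5 implements Step 2 in $O\big(k^{3d}(hn+\sum_i|\Gamma_i|)\big)$ time, where the $\Gamma_i$ are the canceled cycles (Lemma 6).

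**Proof of Theorem 2.** If Step 2 is reached, then $w(F_M)\le2W$. By (2) and Lemma 3,
$$\sum_i|\Gamma_i|\le2hn+8hn/\delta=O(hn/\varepsilon).$$
The final flow has at most $|F_M|+\sum_i|\Gamma_i|$ arcs. The running time is therefore $O(k^{3d}hn/\varepsilon)=O\big(n(\varepsilon^{-1}\log n)^{3d+1}\big)$ for every shift.

Suppose the event of Lemma 1 occurs. Then $\rho(M)\le2W$, so Step 2 is reached. By Lemma 2, Lemma 4 with $F'=F_{M^*}$, and (2), the output satisfies
$$w(M')\le w(F)\le\rho(M^*)+2hn\theta\le w(M^*)+2\delta W.$$
This is (1). ∎

**Proof of Theorem 1.** We obtain a first matching by sorting along a random line, a familiar device in optimal transport (see, e.g., [15]). Draw $g\in[-1,1]^d$ uniformly, sort each of $A$ and $B$ by inner product with $g$, and let $M_0$ match points of equal rank. Among perfect matchings, $M_0$ minimizes $\sum|\langle g,a-b\rangle|$, since uncrossing two pairs on a line never increases their total length.

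Let $\tau=n^{-c-3}$, and let $x\neq0$ be a vector. Fix all coordinates of $g$ except one in which $x$ has its largest absolute value. The event $|\langle g,x\rangle|<\tau\|x\|_\infty$ confines that coordinate to an interval of length $2\tau$, so it has probability at most $\tau$. Thus, with probability at least $1-n^2\tau$, all pairs $(a,b)\in A\times B$ satisfy
$$(\tau/d)\,\|ab\|\le|\langle g,a-b\rangle|\le d\,\|ab\| .$$
In that case $w(M_0)\le2^r w(M^*)$, where $r=\lceil\log_2(d^2/\tau)\rceil=O(\log n)$.

Starting from $M=M_0$, repeat $M\leftarrow$ IMPROVE($M$) for $5r$ rounds. The cost never increases. Call a round *successful* if (1) holds. When $w(M)>4w(M^*)$, a successful round at least halves the cost. When $w(M)\le4w(M^*)$, it produces an ε-approximate matching. So if $w(M_0)\le2^rw(M^*)$, then $r$ successful rounds suffice.

Each round is successful with probability at least $1/2$, whatever happened before it. The number $Y$ of successful rounds therefore satisfies $\mathbb{E}[2^{-Y}]\le(3/4)^{5r}\le4^{-r}$, and Markov's inequality gives $\Pr[Y<r]\le2^{-r}\le\tau$. The total failure probability is at most $(n^2+1)\tau\le n^{-c}$. The time bound follows from Theorem 2. ∎

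## 5. DATA STRUCTURE

It remains to implement Step 2. For a cell $C$, let $V(C)$ be the set of portals of $C$ and its descendants. Let $P^+(C)$ be the set of portals of its parent, or the empty set if $C$ is a root. Every arc that enters or leaves $V(C)$ runs between $P(C)$ and $P^+(C)$.

**Walks.** For a set $S$ of portals, an *$S$-walk* is a walk in $H$ that has at least one arc and whose interior vertices lie in $S$. Its two endpoints may coincide. We compare walks by net cost. Call $S$ *safe* if no admissible cycle has all its vertices in $S$. In that case, cutting a cycle out of the interior of an $S$-walk makes the walk strictly cheaper, which gives the following property.

> **(P)** If $S$ is safe and there is an $S$-walk from $x$ to $y$, then there is a cheapest one, and no cheapest one repeats an interior vertex.

A walk is stored with its net cost, either as a single arc or as a pair of pointers to two walks whose concatenation it is. These records are never modified. Concatenation and comparison thus take constant time, and a walk can be listed in time proportional to its number of arcs. The flow is stored as a multiplicity on each arc of $H$.

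**Information stored at each cell.** Every cell is marked *clean* or *dirty*. We maintain the following conditions for every clean cell $C$.

> **(I1)** The children of $C$ are clean.
>
> **(I2)** With respect to the current flow, $V(C)$ is safe, and $C$ stores a *table* that holds a cheapest $V(C)$-walk from $x$ to $y$ for all $x,y\in P^+(C)$.

**LEMMA 5.** *If the children of $C$ are clean, then in $O(k^{3d})$ time we can either establish* (I2) *for $C$ or return a pointer to an admissible cycle that passes through a portal of $C$.*

PROOF. We run the Floyd–Warshall algorithm on $X=P(C)\cup P^+(C)$. It maintains a safe set $S$ and, for all $x,y\in X\setminus S$, a cheapest $S$-walk $D(x,y)$ from $x$ to $y$. A missing walk has net cost $\infty$.

Initially, $S$ is the union of the sets $V(C')$ over the children $C'$ of $C$. No arc joins two of these sets, so $S$ is safe and the interior of an $S$-walk meets at most one of them. For $x,y\in P(C)$, which are never adjacent, $D(x,y)$ is therefore the cheapest of the at most $2^d$ entries for $(x,y)$ in the children's tables. If $x$ or $y$ lies in $P^+(C)$, that vertex has no neighbor in $S$, so the only candidate for $D(x,y)$ is the arc $(x,y)$, if it exists.

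We now move the portals $v\in P(C)$ into $S$ one at a time. By (P), the walk $D(v,v)$, if it exists, is a cycle. If its net cost is at most $0$, we return it. Otherwise $S\cup\{v\}$ is safe, because each cycle in this set either avoids $v$ or is an $S$-walk from $v$ to $v$. By (P) again, a cheapest $(S\cup\{v\})$-walk has $v$ in its interior at most once. So we add $v$ to $S$ and, for all $x,y\in X\setminus S$, set
$$D(x,y)\leftarrow\text{the cheaper of }\ D(x,y)\ \text{ and }\ D(x,v)\circ D(v,y).$$

If no cycle is returned, we end with $S=V(C)$, and $D$ is the table of $C$. There are at most $k^d$ steps, and each takes $O(k^{2d})$ time. ∎

**Implementing Step 2.** At the start all cells are dirty. While a dirty cell exists, we pick one of lowest level, say $C$, and apply Lemma 5 to it. If this establishes (I2), we mark $C$ clean. If it returns a cycle $\Gamma$, we cancel $\Gamma$ and mark dirty every cell that has a portal on $\Gamma$.

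**LEMMA 6.** *This procedure stops at a flow with no admissible cycle. If it cancels $\Gamma_1,\Gamma_2,\dots$, then it takes $O\big(k^{3d}(hn+\sum_i|\Gamma_i|)\big)$ time.*

PROOF. Marking $C$ clean preserves (I1) and (I2) by the choice of $C$ and Lemma 5. Now consider the cancellation of a cycle $\Gamma$ found at $C$. The cells that $\Gamma$ visits form a connected part of $Q$ that contains $C$. An ancestor of a visited cell is therefore either visited itself or an ancestor of $C$, and in the second case it is already dirty. So (I1) is preserved.

It follows that if a cell $C'$ stays clean, then $\Gamma$ avoids $V(C')$. Canceling $\Gamma$ changes net costs only on the arcs of $\Gamma$ and their reversals. Every arc relevant to (I2) for $C'$ has an endpoint in $V(C')$, so (I2) is preserved as well.

Each use of Lemma 5 either cleans a cell, or finds a cycle $\Gamma_i$ and dirties at most $|\Gamma_i|-1$ clean cells. The number of uses is thus at most $2n(h+1)+\sum_i|\Gamma_i|$, which is finite by Lemma 3. With one list of dirty cells per level, picking $C$ takes $O(h)=O(k)$ time. Listing and canceling $\Gamma_i$ takes $O(|\Gamma_i|)$ time. This proves the time bound.

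At the end every root is clean. Each cycle of $H$ lies in $V(C)$ for some root $C$, so by (I2) none is admissible. ∎

This completes the proofs of Theorems 1 and 2.

## 6. CONCLUSION

We have shown that, in any fixed dimension, local search on an integral flow yields an ε-approximate geometric bipartite matching in near-linear time with high probability. The optimization argument consists of Lemmas 3 and 4, and neither uses any geometry. The quad-tree supplies the two remaining facts: a near-optimal flow has few arcs, and the graph has small separators. We chose the parameters to keep the proof short, and the running time does not improve on the best known bounds. Two questions remain.

- Can the random shift be removed with an equally short argument? The deterministic algorithms of [1, 9] are considerably more involved.
- Does the approach extend to the transportation problem with large supplies, where canceling one unit of flow at a time is too slow?
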